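# How much can an expert gain by timing a prediction?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A market price follows a random walk for $T$ periods. An expert may announce one forecast of the final price, and is paid by the logarithmic market scoring rule. The market does not learn from his silence. Azar, Ban and Mansour showed that in a Gaussian model the best timing earns order $\log\log T$, and suggested that other walks behave similarly. We determine how large the reward can be when speaking at any date fixed in advance earns at most a constant $\kappa$ in expectation.

We prove three results. The first two keep their signal model and allow non-Gaussian steps, assuming that the part of a step hidden from the expert has a bounded density. (1) The supremum of the reward lies between $\kappa H_T$ and $\kappa H_T+1$, where $H_T$ is the harmonic number. (2) For a fixed step law, the fastest possible growth is of order $\log\log T$ under finite variance, and of order $\sqrt{\log T}$ under a finite moment of any order $0<\beta<2$. (3) In the Gaussian market with arbitrary private signals, the supremum is $\sqrt{\kappa\log T}+\log\log T+O(\log\log\log T)$.

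## 1 Introduction

Picture an analyst who follows a futures contract and may publish one forecast before delivery. He is rewarded according to how much his forecast improves on the market's. His advantage over the market fluctuates, so the right to choose the date is worth something. We ask how much.

Azar, Ban and Mansour (2016) answered this question for one model. The price is a Gaussian random walk, and the expert knows a component that carries a fraction $q$ of its remaining variance. The number $q$ is called his *quality*. Over $T$ periods, optimal timing earns him $q\log\log T+O(\log\log\log T)$. This rate comes from the Law of the Iterated Logarithm, and it is so slow that timing looks almost worthless. We find out how far it can be improved when the assumptions behind it are relaxed.

### 1.1 The Expert's Edge

To compare different models we need a measure of expertise that makes sense without variances. Define the *edge* at time $t$ to be the expected reward of an expert who commits in advance to speak at $t$. The Gaussian expert of quality $q$ has the same edge at all times, namely
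$$c_q:=-\tfrac12\log(1-q).$$
We consider experts whose edge never exceeds a constant $\kappa$. Whatever such an expert earns beyond $\kappa$ is due to timing.

### 1.2 Two Assumptions

The Gaussian model makes two separate assumptions. The first concerns the signal. Each price step is the sum of two independent parts, and the expert sees the total of the first parts of the steps still to come. We call him a *standard* expert. The second assumption is that the steps are Gaussian.

If both are dropped, nothing better than the trivial bound $\kappa T$ holds (Section 6.2). We drop one at a time.

### 1.3 Summary of Results

For standard experts we always assume that the hidden part of a step has a bounded density.

Our first result is a maximal inequality for standard experts, with no moment assumption. If the edge at time $t$ is $\kappa_t$, no policy earns more than $1+\sum_{t\le T}\kappa_t/t$. For a constant bound $\kappa$ on the edge, this is sharp up to the additive $1$. For every $\epsilon>0$ we construct one symmetric walk and one threshold policy that earn at least $(1-\epsilon)\kappa H_T$ at every horizon $T$. This is exponentially more than the Gaussian reward.

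Next we show how the tails of the steps govern the rate. Azar et al. (2016, Section 7.3) suggest that other walks should give similar results. Their upper bound does keep its order for every fixed law with finite variance. However, for every $\beta<2$ there is a mean-zero walk with a finite $\beta$-th moment and bounded edge on which timing earns order $\sqrt{\log T}$. No fixed law with bounded edge and a finite moment of positive order gives a higher order.

Finally we keep the Gaussian market and allow arbitrary signals. We give the Gaussian expert extra information that raises his edge by at most a fixed $\delta>0$ at each date. However small $\delta$ is, suitable information (depending on $T$) raises his reward to about $\sqrt{\delta\log T}$. We prove a matching upper bound, in which the iterated logarithm reappears as the second term.

| Steps | Expert | Largest reward |
|---|---|---|
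| finite variance | standard | $\Theta(\log\log T)$ |
| finite $\beta$-th moment, $0<\beta<2$ | standard | $\Theta(\sqrt{\log T})$ |
| no moment condition | standard | between $\kappa H_T$ and $\kappa H_T+1$ |
| Gaussian | arbitrary | $\sqrt{\kappa\log T}+\log\log T+O(\log\log\log T)$ |

The first two rows give the fastest growth for a fixed law with bounded edge. The lower bound in the first row is that of Azar et al. The last two rows give the supremum at horizon $T$ when the edge is at most $\kappa$.

### 1.4 Related Work

The logarithmic market scoring rule is due to Hanson (2003). The work closest to ours is Azar et al. (2016). Ban et al. (2017) allow the same Gaussian expert to speak repeatedly, and find a total reward of about $\frac q2\log T$. Since $c_q>q/2$, one prediction on our extremal walk can be worth more than this total, at the same edge. Ban (2018) studies the restriction to one prediction as a means of enforcing truthfulness. Chen et al. (2010) and Chen and Waggoner (2016) ask whether agents with fixed signals prefer to speak early or late, and Schoenebeck et al. (2020) study incentives for timely reports. We know of no earlier bounds on the value of timing in terms of the edge.

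Maxima of normalized sums are described by the theorem of Darling and Erdős (1956) and its extensions, such as Dierickx and Einmahl (2016). These do not settle our question, because for non-Gaussian steps the logarithmic reward is no longer a squared normalized sum. Relative entropy measures an insider's advantage in Amendinger et al. (1998), and Bayraktar and Zhou (2013) study a different stopping problem for an insider.

We borrow several ideas. Conditioning one step on the endpoint of a walk, as in Lemma 2.2, is a basic device in the entropy theory of random walks (Kaimanovich and Vershik, 1983). Step laws built from widely separated scales are also familiar there. The all-or-nothing erasure in Appendix A was suggested by threshold secret sharing (Shamir, 1979).

### 1.5 Paper Organization

Section 2 sets up the model. Section 3 gives the harmonic bound and its sharpness, Section 4 treats moment conditions, and Section 5 treats arbitrary experts in the Gaussian market. Section 6 concludes. The three constructions are analyzed in the Appendix.

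## 2 Model

### 2.1 Market prediction

The index $t=T,\dots,1$ counts the periods left. Let $Z_1,Z_2,\dots$ be i.i.d. real random variables with a density. Put $\mathcal Z_t=Z_1+\dots+Z_t$, and let $f_t$ be its density. The price at time $t$ is $X_t=X_0+\mathcal Z_t$, where $X_0$ is the outcome. We treat the opening price $X_T$ as a known constant, which corresponds to the diffuse prior of Azar et al.

At time $t$ the market knows $\mathcal F_t=\sigma(Z_{t+1},\dots,Z_T)$. Forecasting $X_0$ is then equivalent to forecasting $\mathcal Z_t$, and the market's forecast is $f_t$. As in Azar et al., the market infers nothing from the fact that the expert has not yet spoken.

### 2.2 Expert information and goal

An *expert* is a sequence of $\sigma$-fields $\mathcal G_T\subseteq\dots\subseteq\mathcal G_1$ with $\mathcal F_t\subseteq\mathcal G_t$. If he announces a density $p$ at time $t$, he receives $\log(p(\mathcal Z_t)/f_t(\mathcal Z_t))$. His best announcement is the conditional density $p_t$ of $\mathcal Z_t$ given $\mathcal G_t$, and its conditional expected reward is
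$$R_t:=D_{KL}(p_t\,\|\,f_t)\ge0 .$$

**Definition 1.** The *edge* at time $t$ is $\kappa_t:=\mathbb E R_t$, which equals the mutual information $I(\mathcal Z_t;\mathcal G_t)$. The *optimal reward* is $V(T):=\sup_\tau\mathbb E R_\tau$, over random times $\tau\in\{1,\dots,T\}$ with $\{\tau=t\}\in\mathcal G_t$ for all $t$.

We only consider finite edges, so $p_t$ exists.

For a *standard expert*, $Z_t=A_t+B_t$, where $(A_t)$ and $(B_t)$ are independent i.i.d. sequences and $B_1$ has a bounded density. Write $\mathcal A_t,\mathcal B_t$ for the partial sums and $g_t$ for the density of $\mathcal B_t$. At time $t$ the expert sees the price and the signal $Y_t=X_0+\mathcal B_t$. Thus he knows $\mathcal A_t=X_t-Y_t$, and
$$\mathcal G_t=\sigma(\mathcal A_t;\ A_s,B_s: t<s\le T),\qquad p_t=g_t(\cdot-\mathcal A_t),\qquad \kappa_t=I(A_1,\dots,A_t;\mathcal Z_t).$$
The *Gaussian expert of quality* $q\in[0,1)$ has $A_t\sim N(0,q)$ and $B_t\sim N(0,1-q)$.

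### 2.3 Preliminaries

Logarithms are natural, $h$ denotes differential entropy, $\operatorname{Ent}$ denotes Shannon entropy, and $H_T=\sum_{t\le T}1/t$. We freely use the chain rule and the data-processing inequality (Cover and Thomas, 2006), together with these standard bounds:
$$I(U;W)\le\mathbb E\,D_{KL}(P_{W|U}\|Q)\quad\text{for every law }Q,\tag{1}$$
$$D_{KL}(P\|Q)\ge P(F)\log\frac1{Q(F)}-\log2\quad\text{for every event }F,\tag{2}$$
$$\mathbb E\,\frac1{1+\mathrm{Bin}(t,p)}\le\frac1{tp}.\tag{3}$$

**Lemma 2.1** (Ville, 1939). *A nonnegative supermartingale $(M_i)$ that starts at $1$ satisfies $\Pr[\max_iM_i\ge e^x]\le e^{-x}$, also conditionally on the initial $\sigma$-field. Hence $\mathbb E\log\max_iM_i\le1$.*

For a standard expert, let $\tilde f_t$ be the density of $\mathcal Z_t-A_t=\mathcal Z_{t-1}+B_t$, and define
$$u_t:=-\log f_t(\mathcal Z_t),\qquad \Delta_t:=\log\frac{\tilde f_t(\mathcal Z_t-A_t)}{f_t(\mathcal Z_t)},\qquad \mathcal H_t:=\sigma(\mathcal Z_t;\ A_s,B_s:t<s\le T).$$
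One may think of $\mathcal H_t$ as the information of an observer who knows the outcome but not the individual steps still to come.

**Lemma 2.2.** *We have $\mathbb E[e^{-\Delta_t}\mid\mathcal H_t]\le1$ for $t\ge1$, and $\mathbb E[e^{u_{t-1}-u_t}\mid\mathcal H_t]\le1$ for $t\ge2$.*

*Proof.* Suppose $\mathcal Z_t=U+W$, where $U,W$ are independent and $W$ has density $w$. Given $\mathcal Z_t=z$, the law of $U$ is $w(z-x)P_U(dx)/f_t(z)$. Therefore $\mathbb E[f_t(\mathcal Z_t)/w(W)\mid\mathcal Z_t]\le1$. Apply this with $U=A_t$ and with $U=Z_t$. The steps with index above $t$ are independent of all these variables, so conditioning on them changes nothing. $\square$

## 3 Timing Is Worth a Harmonic Number

We first bound the reward of a standard expert. The bound holds even if he may choose the date after seeing all of $R_T,\dots,R_1$.

**Proposition 3.1.** *Every standard expert satisfies*
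$$V(T)\le\mathbb E\max_{t\le T}R_t\le1+\sum_{t=1}^T\frac{\kappa_t}t .$$

*Proof.* The $A_s$ are independent, so $\kappa_t\ge\sum_{s\le t}I(A_s;\mathcal Z_t)$. By symmetry,
$$\mathbb E\Delta_t=I(A_t;\mathcal Z_t)\le\kappa_t/t.\tag{4}$$
In particular $\Delta_t$ is integrable.

Let $\mathbf A=(A_1,\dots,A_T)$. Since $R_t=\mathbb E[\log(g_t(\mathcal B_t)/f_t(\mathcal Z_t))\mid\mathbf A]$, we have
$$R_t-\mathbb E[\Delta_t\mid\mathbf A]=\mathbb E\Big[\log\frac{g_t(\mathcal B_t)}{\tilde f_t(\mathcal A_{t-1}+\mathcal B_t)}\,\Big|\,\mathbf A\Big]=D_{KL}\big(g_t(\cdot-\mathcal A_{t-1})\,\|\,\tilde f_t\big).$$
For $t=1$ the right side is $0$. For $t\ge2$ its two arguments are $p_{t-1}$ and $f_{t-1}$, each convolved with $g_1$. By data processing it is at most $R_{t-1}$. Induction gives
$$R_t\le\mathbb E\Big[\sum_{s\le t}\Delta_s\,\Big|\,\mathbf A\Big].$$

Put $M_t=\exp(-\sum_{t<s\le T}\Delta_s)$. This variable is $\mathcal H_t$-measurable, so by Lemma 2.2 the sequence $M_T=1,M_{T-1},\dots,M_1$ is a supermartingale. Since $\sum_{s\le t}\Delta_s=\sum_{s\le T}\Delta_s+\log M_t$,
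$$\mathbb E\max_tR_t\le\sum_{s\le T}\mathbb E\Delta_s+\mathbb E\log\max_tM_t .$$
Now apply (4) and Lemma 2.1. $\square$

For Gaussian steps this bound is exponentially too large. Nevertheless it cannot be improved in general, except in the additive constant.

**Proposition 3.2.** *For every $\kappa>0$ and $\epsilon>0$ there are symmetric laws for $A_1$ and $B_1$, the latter with a bounded density, such that the standard expert has*
$$\kappa_t\le\kappa\ \text{ for all }t\ge1,\qquad V(T)\ge(1-\epsilon)\kappa H_T\ \text{ for all }T\ge1.$$
*This reward is earned by speaking at the first $t$ with $|X_t-Y_t|\ge\theta(t)$, for a threshold function $\theta$ that does not depend on $T$.*

The proof is in Appendix A, and its idea is as follows. We split the digits of a real number into independent layers. In layer $k$, the step $A$ occasionally writes a long random message, at an average rate of $w_k$ nats per step. The message is repeated in many digits, and the steps $B$ overwrite digits at random. The parameters are tuned so that some copy survives about $k$ steps, and no copy survives much longer.

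Layer $k$ then adds about $tw_k$ to the edge at times $t\le k$, and almost nothing at larger $t$. With $w_k=\kappa/(k(k+1))$ the total edge is about $\kappa$ at all times. Messages are so rare that two of them seldom compete for the single prediction. The expert can therefore use each layer at its own best date, and he collects about $\sum_k\min(k,T)w_k=\kappa H_T$.

**Corollary 3.1.** *For every $T\ge1$ and $\kappa>0$, the supremum of $V(T)$ over standard experts with edge at most $\kappa$ lies in $[\kappa H_T,\ \kappa H_T+1]$.*

## 4 Bounds under Moment Conditions

We now fix the step laws and let $T$ grow. The implied constants in this section depend on the laws.

**Proposition 4.1.** *Consider a standard expert.*

1. *If $\mathbb E|Z_1|^\beta<\infty$ for some $\beta>0$, and $\sup_t\kappa_t<\infty$, then $V(T)=O(\sqrt{\log T})$.*
2. *If $\mathbb EZ_1^2<\infty$, then $V(T)\le\frac32\log\log T+O(1)$.*

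*Proof.* In both parts $Z_1$ has a finite moment of some order $\beta\le1$, so $\mathbb E|\mathcal Z_t|^\beta=O(t)$. The maximum-entropy bound $h(W)\le\beta^{-1}\log\mathbb E|W|^\beta+C_\beta$ gives $h(\mathcal Z_t)=O(1+\log t)$. The sequence $b_t:=h(\mathcal B_t)$ is nondecreasing, and $-\infty<b_1\le b_t\le h(\mathcal Z_t)$. All these entropies are thus finite, and
$$R_t=\mathbb E[u_t\mid\mathbf A]-b_t.\tag{5}$$
By Lemma 2.2, for each $j$ the sequence $e^{u_s-u_j}$, $s=j,\dots,1$, is a supermartingale that starts at $1$.

For the first part, let $m=\sqrt{\log T}$. Since $b_T-b_1=O(m^2)$, we can split $\{1,\dots,T\}$ into $O(m)$ intervals on each of which $b_t$ varies by at most $m$. Let $J$ be the set of their right endpoints. If $t$ lies in the interval that ends at $j$, then by (5)
$$R_t\le m+R_j+\mathbb E\big[\max_{s\le j}(u_s-u_j)\mid\mathbf A\big].$$
The last two terms are nonnegative. By Lemma 2.1 their expectations sum to at most $\kappa_j+1$. Hence
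$$\mathbb E\max_tR_t\le m+\sum_{j\in J}(\kappa_j+1)=O(m).$$

For the second part, shift and scale the steps so that $Z_1$ has mean $0$ and variance $1$. This does not change $R_t$. Put $v_j=\max_{s\le j}u_s-\frac12\log j$. By Lemma 2.1,
$$\Pr[v_j\ge x\mid\mathcal H_j]\le\frac{e^{-x}}{\sqrt j\,f_j(\mathcal Z_j)}.$$
Integrate this over the event $|\mathcal Z_j|\le y\sqrt j$, and use Chebyshev's inequality on its complement. With $y=e^{x/3}$ we get
$$\Pr[v_j\ge x]\le2ye^{-x}+y^{-2}=3e^{-2x/3}.$$

Let $J$ consist of $T$ and the powers of two below it. Each $t\le T$ has some $j\in J$ with $t\le j\le2t$. The entropy power inequality gives $b_t\ge b_1+\frac12\log t$, so $u_t-b_t\le v_j+O(1)$. By (5) and a union bound,
$$\mathbb E\max_tR_t\le\int_0^\infty\min\{1,3|J|e^{-2x/3}\}\,dx+O(1)=\tfrac32\log\log T+O(1).\qquad\square$$

The next result shows that the first part is tight, and that the variance in the second part cannot be replaced by any lower moment.

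**Proposition 4.2.** *For every $\beta\in[1,2)$ there is a standard expert whose steps $A_1,B_1$ are mixtures of centered Gaussians with finite $\beta$-th moments, such that $\sup_t\kappa_t<\infty$ and $V(T)=\Omega(\sqrt{\log T})$.*

The proof is in Appendix B. The walk has rare bursts of volatility at scales $j=1,2,\dots$, and scale $j$ matters at a date $d_j=e^{\Theta(j^2)}$. At that date the expert knows, with probability about $1/j$, of a burst that is worth order $j$. His edge therefore stays bounded. With constant probability, however, one of the scales between $n/2$ and $n$ pays off, where $n=\Theta(\sqrt{\log T})$.

## 5 Arbitrary Experts in the Gaussian Market

In this section $Z_t\sim N(0,1)$, and the expert need not be standard. Call him a *$(q,\delta)$-expert* if, for all $t\le T$,
$$\mathbb E\operatorname{Var}(\mathcal Z_t\mid\mathcal G_t)\le(1-q)t\qquad\text{and}\qquad\kappa_t\le c_q+\delta .$$
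He is at least as accurate in mean square as the Gaussian expert of quality $q$, and at a fixed date he earns at most $\delta$ more. For $q=0$ the first condition is automatic, and the second says that the edge is at most $\delta$.

**Proposition 5.1.** *Fix $q\in[0,1)$ and $\delta>0$. As $T\to\infty$, the supremum of $V(T)$ over $(q,\delta)$-experts is*
$$\sqrt{\delta\log T}+\log\log T+O(\log\log\log T).$$

We prove the two directions separately, writing $L=\log T$. The upper bound holds because the expert does not forget. The market's entropy falls by only $\frac12$ per unit of logarithmic time, so a large lead in entropy must show up in the edge for a long time afterwards.

**Lemma 5.1.** *Every $(q,\delta)$-expert has $V(T)\le\sqrt{\delta L}+\delta+c_q+\log L+O(\log\log L)$.*

*Proof.* Put $C_t=\frac12\log(2\pi(1-q)t)-h(p_t)$. Then
$$R_t=C_t+c_q+\mathbb E[\mathcal Z_t^2/2t\mid\mathcal G_t].\tag{6}$$
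In particular $\mathbb EC_t\le\delta-\frac12$. The variable
$$C_t+\frac{\operatorname{Var}(\mathcal Z_t\mid\mathcal G_t)}{2(1-q)t}$$
is the divergence of $p_t$ from the Gaussian with the same mean and with variance $(1-q)t$. So it is at least $C_t^+:=\max(C_t,0)$. Its expectation is at most $\delta$, and hence $\mathbb EC_t^+\le\delta$.

The entropy $h(p_t)$ is also that of the expert's posterior for $X_0$. Conditioning reduces entropy on average, so for $s\le t$,
$$\mathbb E[C_s\mid\mathcal G_t]\ge C_t-\tfrac12\log(t/s).$$
Let $\tau$ be any policy. Applying Jensen's inequality on each event $\{\tau=t\}$ gives
$$\mathbb E\Big[\mathbf 1_{\tau\ge s}\big(C_\tau-\tfrac12\log(\tau/s)\big)^+\Big]\le\delta\tag{7}$$
for $s=1,\dots,T$. This extends to real $s\in[1,T]$, because rounding $s$ up can only increase the left side.

Let $\bar C=\min(C_\tau^+,\frac12\log\tau)$. Integrating (7) against $ds/s$ gives
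$$\delta L\ge\mathbb E\int_0^{\log\tau}(C_\tau-y/2)^+\,dy\ge\mathbb E\bar C^2 .$$
Also, (7) with $s=1$ gives $\mathbb E[C_\tau^+-\bar C]\le\delta$. Therefore $\mathbb EC_\tau\le\sqrt{\delta L}+\delta$.

The last term of (6) contributes at most $\mathbb E\max_t\mathcal Z_t^2/2t$. We bound this by geometric blocking, as Azar et al. do. Let $a=1+1/\log L$, and cover $[1,T]$ by $n=O(L\log L)$ intervals $[a^i,a^{i+1})$. The maximal inequality $\Pr[\max_{t\le s}|\mathcal Z_t|\ge z]\le2e^{-z^2/2s}$ shows that, on each interval, $\mathcal Z_t^2/2t$ reaches $x$ with probability at most $2e^{-x/a}$. Hence
$$\mathbb E\max_t\mathcal Z_t^2/2t\le a(1+\log2n)=\log L+O(\log\log L).\qquad\square$$

**Lemma 5.2.** *Fix $q\in[0,1)$ and $\delta>0$. For every large $T$ some $(q,\delta)$-expert has $V(T)\ge\sqrt{\delta L}+\log L-O(\log\log L)$.*

The proof is in Appendix C. The Gaussian expert is given one extra tip, worth about $\sqrt{\delta L}$. The date of the tip is uniformly distributed on a logarithmic grid, which spreads its effect on the edge thinly. It is also chosen to be a date on which the market is unusually wrong, which adds $\log L$ to the reward at almost no cost in edge.

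## 6 Discussion

### 6.1 Conclusions

The $\log\log T$ bound relies both on finite variance and on the form of the expert's signal. Relaxing either one allows an exponentially larger reward at bounded edge, and our upper bounds show where this improvement stops. In particular, an expert's average score at fixed dates says little about what he can earn when he picks the date.

### 6.2 Dropping Both Assumptions

Every expert with edge at most $\kappa$ has $V(T)\le\sum_t\mathbb ER_t\le\kappa T$. This is sharp when both the walk and the signals are arbitrary.

To see this, let $J_t$ be uniform on $\{1,\dots,M\}$, and let $Z_t$ be $(T+1)^{J_t}$ plus independent uniform noise on $[0,1/T)$. The digits of $\mathcal Z_t$ in base $T+1$ reveal the set $\{J_1,\dots,J_t\}$. At each time $t$, independently, show $J_t$ to the expert with probability $\alpha=\kappa/\log M$. His edge is at most $\kappa$. When he is shown $J_t$, he is certain of an event to which the market gives probability at most $T/M$. Thus $V(T)\ge(1-(1-\alpha)^T)\log(M/T)$, which tends to $\kappa T$ as $M\to\infty$.

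### 6.3 Future Work

We do not know whether the additive $1$ in Corollary 3.1 is needed, and we have not optimized the constants in Section 4. Our results also leave open what happens under other scoring rules, or when the market learns from the expert's silence.

## A Proof of Proposition 3.2

Fix $0<\epsilon<1/10$. We construct a walk with $\kappa_t\le(1+\epsilon)\kappa$ and $V(T)\ge(1-8\epsilon)\kappa H_T$. The proposition follows by rescaling $\kappa$ and $\epsilon$.

A layer is described by a tuple $(p,r,d,w)$. Its noise is *active* in each step with probability $p$, and its message survives up to $r$ active steps. The expert uses it at time $d$, and $w$ is its information rate. Write $\phi(t)=\Pr[\mathrm{Bin}(t,p)\le r]$. The probabilities $p$ must be summable, so that each step involves only finitely many layers.

**Lemma A.1.** *There are tuples $(p_\ell,r_\ell,d_\ell,w_\ell)$, $\ell\ge1$, with $\sum_\ell p_\ell<\infty$ and positive integers $d_1\le d_2\le\dots\to\infty$, such that $\phi_\ell(d_\ell)\ge1-\epsilon$ for all $\ell$ and, for all integers $t\ge1$,*
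$$\sum_\ell w_\ell\phi_\ell(t)\le\frac\kappa t,\qquad\sum_{\ell:\,d_\ell\ge t}w_\ell\ge(1-3\epsilon)\frac\kappa t.\tag{8}$$

*Proof.* Let $r=\lceil\epsilon^{-3}\rceil$. Take the following two families, and sort them together by their third entries:
$$\Big(1,\ k,\ k,\ \frac\kappa{k(k+1)}\Big),\quad 1\le k\le r;$$
$$\Big(p,\ r,\ \Big\lfloor\frac{(1-\epsilon)r}p\Big\rfloor,\ \frac{\kappa\epsilon p}{r+1}\Big),\quad p=(1-\epsilon)^j,\ j\ge0 .$$
In the first family $\phi(d)=1$. In the second, Chebyshev's inequality gives $1-\phi(d)\le1/(\epsilon^2r)\le\epsilon$.

The first family contributes $\kappa\big(\frac1t-\frac1{r+1}\big)^+$ to each sum in (8). Since $\phi(t)$ is nonincreasing in $p$, the second family contributes to the first sum at most
$$\frac\kappa{r+1}\int_0^1\Pr[\mathrm{Bin}(t,p)\le r]\,dp=\frac\kappa{\max(r,t)+1}.$$
Here we used that a binomial variable with uniformly random $p$ is uniform on $\{0,\dots,t\}$. This proves the first inequality.

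In the second family, $d\ge t$ exactly when $p\le(1-\epsilon)r/t$. The sum of $\epsilon p$ over these tuples equals the largest such $p$, which is at least $\min\{1,(1-\epsilon)^2r/t\}$. So this family contributes at least $(1-\epsilon)^3\kappa\min\{\frac1{r+1},\frac1t\}$ to the second sum. Adding the first family proves the second inequality. $\square$

**Lemma A.2.** *Let $(p,r,d,w)$ be one of these tuples, and let $\eta>0$. There are integers $N,M$, a number $\alpha\in(0,\eta]$, and a symmetric random vector $\xi\in\mathbb Z^N$ with $\Pr[\xi\ne0]\le p$, for which the following holds. Let $U$ be $0$ with probability $1-\alpha$, and otherwise uniform on $\{\pm1,\dots,\pm M\}$. Let $\Xi_t$ be a sum of $t$ independent copies of $\xi$, independent of $U$, and let $\mathbf 1=(1,\dots,1)$. Then:*

1. *$I(U;U\mathbf 1+\Xi_t)\le w\phi(t)+\eta/t$ for all $t\ge1$.*
2. *For $t\le d$, the vector $\Xi_t$ has a zero coordinate with probability at least $1-2\epsilon$.*
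3. *$\alpha\big[(1-3\epsilon)\log(2M/N)-\log2\big]\ge(1-4\epsilon)w$.*

*Proof.* Choose an integer $b\ge2$ with $e^{-b}\le\epsilon$ and $w(r+2)/(bp)\le\eta/2$. Put $N=b^{2r+1}$. A step is active with probability $p$. In an active step, each coordinate is *hit* independently with probability $1-b^{-2}$. Each hit coordinate of $\xi$ is the difference of two fresh independent Poisson variables of mean $\lambda$, where $\lambda$ is chosen last. All other coordinates are $0$.

Given $m$ active steps, some coordinate is never hit with probability $\pi_m=1-(1-b^{-2m})^N$. For $m\le r$ we have $\pi_m\ge1-e^{-b}$, which together with $\phi(d)\ge1-\epsilon$ proves part 2. For $m>r$,
$$\pi_m\le b^{1-2(m-r)}\le\frac{r+2}{b(m+1)}.$$
By (3), the probability that some coordinate is never hit in $t$ steps is therefore at most
$$\phi(t)+\frac{r+2}{bpt}.\tag{9}$$

For large $M$, choose $\alpha\le\frac12$ so that $\operatorname{Ent}(U)=w$. As $M\to\infty$ we have $\alpha\to0$ and $\alpha\log(2M)\to w$. Fix $M$ so large that $\alpha\le\eta$ and part 3 holds.

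For part 1, reveal the pattern of hits. It is independent of $U$, so conditioning on it can only increase the mutual information. If some coordinate is never hit, bound the information by $\operatorname{Ent}(U)=w$. By (9), these patterns contribute at most $w\phi(t)+\eta/(2t)$.

Otherwise each coordinate $c$ is hit $n_c\ge1$ times. If $P$ is Poisson with mean $\mu$ and $u\ge0$ is an integer, Jensen's inequality gives
$$D_{KL}(u+P\,\|\,P)=\sum_{i=1}^u\mathbb E\log\frac{P+i}\mu\le\frac{u^2}\mu .$$
By data processing and symmetry, the same bound holds for a difference of two such variables and a shift of either sign. By (1), the information is then at most $\sum_cM^2/(\lambda n_c)$.

Now $n_c\sim\mathrm{Bin}(t,p(1-b^{-2}))$, and $1/n_c\le2/(n_c+1)$ when $n_c\ge1$. By (3), these patterns contribute at most $3NM^2/(\lambda pt)$. For large $\lambda$ this is at most $\eta/(2t)$. $\square$

**The walk.** Apply Lemma A.2 to layer $\ell$ with $\eta_\ell=\epsilon2^{-\ell}\min\{\kappa,1/d_\ell\}$. With independent layers and an independent $G\sim N(0,1)$, set
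$$A=\sum_\ell\sum_{c=1}^{N_\ell}K_{\ell,c}\,U_\ell,\qquad B=G+\sum_\ell\sum_{c=1}^{N_\ell}K_{\ell,c}\,\xi_{\ell,c}.$$
By the Borel–Cantelli lemma, both sums almost surely have finitely many nonzero terms. Both laws are symmetric, and $B$ has a bounded density.

The *place values* $K_{\ell,c}$ are positive integers. We choose them in lexicographic order, each large enough that:

- (P1) It is a multiple of the preceding place value $K_{\ell',c'}$, by a factor greater than $2M_{\ell'}$.
- (P2) For every $t\le d_\ell$, the total contribution of the earlier places to $\mathcal A_t$ is always less than $K_{\ell,c}/4$ in absolute value.
- (P3) For every $t\le d_\ell$, the total contribution of the earlier places and the Gaussian terms to $\mathcal B_t$ is less than $K_{\ell,c}/4$ in absolute value, with probability at least $1-\epsilon/N_\ell$.

**The edge.** By the chain rule and data processing,
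$$\kappa_t=\sum_{s=1}^tI(A_s;\mathcal A_s+\mathcal B_t)\le t\,I(A_1;A_1+\mathcal B_t).$$
The variable $A_1$ is a function of the messages $U_\ell$. The variable $A_1+\mathcal B_t$ is a function of the vectors $U_\ell\mathbf 1+\Xi_{\ell,t}$ and an independent Gaussian. Mutual information adds over independent layers, so Lemma A.2(1) and (8) give
$$\kappa_t\le t\sum_\ell w_\ell\phi_\ell(t)+\sum_\ell\eta_\ell\le(1+\epsilon)\kappa .$$

**The policy.** Let $\ell(t)$ be the first layer with $d_\ell\ge t$, and put $\theta(t)=K_{\ell(t),1}/2$. The expert speaks at the first $t$ with $|\mathcal A_t|\ge\theta(t)$, and at $t=1$ if there is none.

Put $t_\ell=\min(d_\ell,T)$, and write $U_{\ell,s}$ for the message of layer $\ell$ in step $s$. Call a pair $(\ell,s)$ *live* if $s\le t_\ell$. For a live pair, let $E_{\ell,s}$ be the event that its message is nonzero and the messages of all other live pairs are zero. These events are disjoint, and
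$$\Pr[E_{\ell,s}]\ge\alpha_\ell\Big(1-\sum_kd_k\alpha_k\Big)\ge(1-\epsilon)\alpha_\ell.\tag{10}$$

On $E_{\ell,s}$ the expert speaks exactly at $t_\ell$. Indeed, for $t\le T$, every pair $(k,s')$ with $k\ge\ell(t)$ and $s'\le t$ is live. If $t>t_\ell$, all their messages vanish, and (P2) gives $|\mathcal A_t|<\theta(t)$. If $t=t_\ell$, exactly one of them is nonzero. It contributes at least $2\theta(t)$ in absolute value, and (P2) gives $|\mathcal A_t|\ge\theta(t)$.

**The reward.** Fix a live pair $(\ell,s)$ and let $t=t_\ell$. From a real number $z$ we form a list of at most $N_\ell$ candidate messages. For each $c$, let $K=K_{\ell,c}$ and let $K'$ be the next place value. Round $z/K$ to the nearest integer, and list the element of $\{\pm1,\dots,\pm M_\ell\}$ congruent to it modulo $K'/K$, if there is one. By (P1) there is at most one.

Take $z=\mathcal Z_t$. On $E_{\ell,s}$, the list contains $U_{\ell,s}$ whenever $\Xi_{\ell,t}$ has a zero coordinate and all $N_\ell$ bounds in (P3) hold. These conditions are independent of the messages, and they hold with probability at least $1-3\epsilon$.

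Let $\mathbf U$ denote all the messages, and write $E=E_{\ell,s}$. Given $\mathbf U$, the density of $\mathcal Z_t$ is $p_t$, so
$$\mathbb E[R_t\mid E]=D_{KL}\big(P_{\mathbf U,\mathcal Z_t\mid E}\ \big\|\ P_{\mathbf U\mid E}\times f_t\big).$$
Under the second law, $U_{\ell,s}$ is uniform on $2M_\ell$ values and independent of the list. It is therefore on the list with probability at most $N_\ell/(2M_\ell)$. By (2),
$$\mathbb E[R_t\mid E]\ge(1-3\epsilon)\log(2M_\ell/N_\ell)-\log2 .$$

Sum over the live pairs, using $R_t\ge0$ outside the events $E_{\ell,s}$. By (10), Lemma A.2(3) and (8),
$$V(T)\ge(1-5\epsilon)\sum_\ell t_\ell w_\ell=(1-5\epsilon)\sum_{t=1}^T\ \sum_{\ell:\,d_\ell\ge t}w_\ell\ge(1-8\epsilon)\kappa H_T.\qquad\square$$

## B Proof of Proposition 4.2

**The walk.** Choose an integer $\rho$ with $\rho^{2/\beta-1}>e$. For $j\ge0$ put $d_j=\rho^{j^2}$, $v_j=e^{j^2}$ and $\sigma_j^2=v_jd_j$. Let
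$$A=\sum_{j\ge1}\zeta_j'\sigma_jG_j',\qquad B=\sum_{j\ge0}\zeta_j\sigma_jG_j .$$
All variables here are independent. The $G_j,G_j'$ are standard Gaussians, and $\zeta_j,\zeta_j'$ are Bernoulli with means $1/d_j$ and $1/(jd_j)$. We say that a scale *jumps* when its Bernoulli variable is $1$.

Almost surely only finitely many scales jump in a step. Both $L^\beta$ norms are at most $\sum_j\sigma_jd_j^{-1/\beta}<\infty$. Since $\zeta_0=1$, the density of $B$ is bounded.

**The edge.** Fix $t$. Let $n_j'$ and $n_j$ count the jumps of scale $j$ in $A_1,\dots,A_t$ and in $B_1,\dots,B_t$. Given the counts, $\mathcal A_t$ and $\mathcal B_t$ are independent centered Gaussians, with variances
$$a=\sum_j\sigma_j^2n_j',\qquad b=\sum_j\sigma_j^2n_j\ge t.$$
Condition on $b$, which is independent of $\mathcal A_t$, and apply (1) with the Cauchy law of scale $\sqrt b$. Together with Jensen's inequality this gives
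$$\kappa_t\le\log\frac{\pi}{\sqrt{2\pi e}}+\mathbb E\log(1+\mathcal Z_t^2/b)\le\mathbb E\log(2+a/b).$$
It remains to bound $\mathbb E\log(1+a/b)$ uniformly in $t$. Since $\log(1+x)$ is subadditive, we may treat groups of terms of $a$ separately.

Let $k\ge1$ be least with $t^2<d_kd_{k+1}$. Then $d_{k-1}/t\le\rho^{1-k}$, and $t/d_j\le\rho^{1-j}$ for $j>k$. Let $F$ be the event $n_{k-1}\ge t/(2d_{k-1})$. On $F$ we have $b\ge tv_{k-1}/2$, and Chebyshev's inequality gives $\Pr[F^c]\le4\rho^{1-k}$. Below we use that the $n_j'$ are independent of the $n_j$, and that $\mathbb E\sum_{j\le i}\sigma_j^2n_j'\le2tv_i$.

- Each scale $j>k$ contributes at most $\mathbb En_j'\cdot\log(1+\sigma_j^2/t)\le y\log(1+v_j/y)$, where $y=t/d_j$. This increases with $y$, so it is at most $\rho^{1-j}\log(1+v_j\rho^{j-1})$, which is summable over $j$.
- On $F^c$, the scales $j\le k$ contribute at most $\Pr[F^c]\log(1+2v_k)=O(k^2\rho^{-k})$, by Jensen's inequality.
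- On $F$, the scales $j<k$ contribute at most $\log5$, again by Jensen's inequality.
- On $\{n_k\ge1\}$, scale $k$ contributes at most $\mathbb E[2n_k'/(n_k+1)]\le2$, by (3).
- On $F\cap\{n_k=0\}$, put $y=t/d_k$. Then $\sigma_k^2/b\le e^{2k}/y$, so scale $k$ contributes at most
$$\Pr[n_k=0]\cdot\mathbb En_k'\cdot\log(1+e^{2k}/y)\le e^{-y}\,\frac yk\Big(2k+\frac1y\Big)\le2 .$$

Hence $\sup_t\kappa_t<\infty$.

**The reward.** Let $t=d_j$ and $\theta_j=\sigma_je^{-j/2}$. We claim that for large $j$,
$$|\mathcal A_t|\ge\theta_j\quad\Longrightarrow\quad R_t\ge j/6.\tag{11}$$

The scales below $j$ contribute to each of $\mathcal B_t$ and $\mathcal Z_t$ a centered variable of variance at most $4d_jv_{j-1}=O(\sigma_j^2e^{-2j})$. Its absolute value reaches $\theta_j/2$ with probability $O(e^{-j})$.

Let $J$ be the interval of length $\theta_j$ centered at the observed value of $\mathcal A_t$. With probability $e^{-1}-o(1)$, no scale $i\ge j$ jumps in $B_1,\dots,B_t$. So the expert gives $J$ probability at least $e^{-1}-o(1)$.

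The market gives $J$ probability $O(e^{-j/2})$. Indeed, if some scale $i\ge j$ jumps, then $\mathcal Z_t$ is conditionally Gaussian with variance at least $\sigma_j^2$, and it falls in $J$ with probability at most $\theta_j/\sigma_j$. If none jumps, it can fall in $J$ only when the lower scales contribute at least $\theta_j/2$ in absolute value. Now (11) follows from (2), because $1/(2e)>1/6$.

Let $n=\lfloor\sqrt{\log T/\log\rho}\rfloor$. The expert speaks at the first of the dates $d_j$, $n/2<j\le n$, at which $|\mathcal A_{d_j}|\ge\theta_j$. With probability at least
$$1-\exp\Big(-\sum_{n/2<j\le n}\frac1j\Big)=\frac12-o(1),$$
there is a $j$ in this range such that scale $j$ jumps in $A_1,\dots,A_{d_j}$. Given the jumps, $\mathcal A_{d_j}$ is then Gaussian with variance at least $\sigma_j^2$, so it crosses the threshold with probability at least $1-e^{-j/2}$. By (11),
$$V(T)\ge\Big(\frac12-o(1)\Big)\frac n{12}=\Omega(\sqrt{\log T}).\qquad\square$$

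## C Proof of Lemma 5.2

**The expert.** Put
$$a=\lceil\log L\rceil,\qquad\lambda=\log a,\qquad n=\lfloor L/\lambda\rfloor,\qquad m=\sqrt{\delta L}-2\lambda .$$
Let $t_k=a^k$ for $k\ge1$ and $t_k=0$ for $k\le0$. The variables
$$G_k=\frac{\mathcal Z_{t_k}-\mathcal Z_{t_{k-1}}}{\sqrt{t_k-t_{k-1}}},\qquad1\le k\le n,$$
are independent standard Gaussians. The index $K$ that maximizes $|G_k|$ is uniform on $\{1,\dots,n\}$.

The expert has the information $\mathcal G_t^0$ of the Gaussian expert of quality $q$. In addition he is told $K$ at the start, and at time $t_K$ he receives the tip
$$\Lambda=X_0+e^{-m}\sqrt{t_K}\,G',$$
where $G'$ is an independent standard Gaussian. Extra information cannot increase his mean squared error, so only the bound on the edge needs checking.

We record two consequences of symmetry. Given $K=k$, the signs of the $G_i$ are independent, uniform, and independent of their absolute values. Also $\mathbb E[G_i^2\mid K=k]\le1$ for $i\ne k$.

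For $t\le t_{k-1}$, the variable $\mathcal Z_t$ is a linear combination of $G_1,\dots,G_{k-1}$ plus a centered Gaussian independent of all the $G_i$. Therefore
$$\mathbb E[\mathcal Z_t^2\mid K=k]\le t\qquad(t\le t_{k-1}).\tag{12}$$
Expanding $\mathcal Z_{t_k}$ in the same way gives
$$\mathbb E[\mathcal Z_{t_k}^2\mid K=k]\ge(1-1/a)\,t_k\,\mathbb E\max_iG_i^2.\tag{13}$$

**The edge.** Fix $t\le T$, and let $j\le n+1$ satisfy $t_{j-1}<t\le t_j$. By the chain rule,
$$\kappa_t=c_q+I(\mathcal Z_t;K\mid\mathcal G_t^0)+\frac1n\sum_{k=j}^nI(\mathcal Z_t;\Lambda\mid\mathcal G_t^0,K=k).\tag{14}$$

To bound the second term, let $K'$ maximize $|G_k|$ over the indices outside $[j-a,j]$. Then $K=K'$ unless $K$ lies in this window, which has probability at most $(a+1)/n$. Hence $\operatorname{Ent}(K\mid K')=O(L^{-1}\log^3L)$.

Put $t'=t_{j-a-1}$, so that $t'\le a^{-a}t\le t/L$. The index $K'$ is determined by $\mathcal G_t^0$ and the pairs $(A_s,B_s)$ with $s\le t'$. Revealing these pairs lowers the conditional variance of the Gaussian variable $\mathcal Z_t$ from $(1-q)t$ to $(1-q)(t-t')$. Therefore
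$$I(\mathcal Z_t;K\mid\mathcal G_t^0)\le\operatorname{Ent}(K\mid K')-\tfrac12\log(1-t'/t)=O(L^{-1}\log^3L).$$

For the last term of (14), note that given $X_t$ the tip is an observation of $\mathcal Z_t$ with independent Gaussian noise of variance $e^{-2m}t_k$. By the capacity bound for the Gaussian channel, the $k$-th summand is at most
$$\tfrac12\log\big(1+e^{2m}\,\mathbb E[\mathcal Z_t^2\mid K=k]/t_k\big).$$
Use (12) for $k>j$, and the trivial bound $\mathbb E[\mathcal Z_t^2\mid K=j]\le nt$ for $k=j$. The last term of (14) is then at most
$$\frac{\log n}{2n}+\frac1{2n}\sum_{i\ge0}\log(1+e^{2m-i\lambda}).$$
Compare the sum with an integral, using $\log(1+e^x)\le x^++e^{-|x|}$. The sum is at most $2m+1+(2m^2+2)/\lambda$, which for large $T$ is at most $2(m+\lambda)^2/\lambda$. Altogether, uniformly in $t$,
$$\kappa_t-c_q\le\frac{(\sqrt{\delta L}-\lambda)^2}{L-\lambda}+O\Big(\frac{\log^3L}L\Big)=\delta-(2-o(1))\lambda\sqrt{\delta/L}.$$
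For large $T$ this is less than $\delta$, so we have a $(q,\delta)$-expert.

**The reward.** The expert speaks at $\tau=t_K$. His true posterior earns at least as much in expectation as the forecast $N(\Lambda,e^{-2m}\tau)$ for $X_0$. Hence
$$V(T)\ge m-\tfrac12+\mathbb E\frac{\mathcal Z_\tau^2}{2\tau}.$$
Apply (13) and the standard estimate $\mathbb E\max_{i\le n}G_i^2=2\log n-O(\log\log n)$. Since $\lambda=O(\log\log L)$ and $\log n\le a$, we obtain
$$V(T)\ge\sqrt{\delta L}+\log L-O(\log\log L).\qquad\square$$
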